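# An exponential trade-off between parameters and local minima for single neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

The square error of a logistic neuron with $d$ weights can have $\lfloor n/d\rfloor^d$ local minima on $n$ examples. We prove a comparable bound for every twice continuously differentiable objective that is affine in the desired outputs and has a nondegenerate minimum from which least-squares weights can be recovered to inverse polynomial accuracy. On an explicit set of $n$ patterns, such an objective with $D\ge d$ parameters has at least $(cn/(D^2\ln n))^d$ local minima for some desired outputs. Under a stability condition on the Hessian, $D^2$ improves to $D$, and the base is then optimal up to a factor $O(\ln n)$. For the same kind of objective and $n$ at least polynomial in $D$, exponentially many minima are also forced by a fast statistical rate, by fitting nearly as well as the best neuron, and by tolerating bounded label noise.

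## 1 INTRODUCTION

A logistic neuron maps a pattern $x\in\mathbf R^d$ to $\phi(x\cdot w)$, where $\phi(z)=1/(1+e^{-z})$. For patterns $x_1,\dots,x_n$ and desired outputs $y=(y_1,\dots,y_n)$ its square error is

$$E_y(w)=\sum_{t=1}^n\bigl(y_t-\phi(x_t\cdot w)\bigr)^2 .$$

Auer, Herbster and Warmuth [AHW96] proved that $E_y$ can have $\lfloor n/d\rfloor^d$ local minima. They also described a remedy, the matching loss, which makes the error function convex but moves its minimizer. Other remedies add units, change coordinates or add a regularizer. We ask whether any such remedy can remove the local minima while keeping what least squares achieves.

We consider all objectives of the form

$$F_y(\theta)=A(\theta)-\sum_{t=1}^n y_tB_t(\theta),\tag{1}$$

where $\theta$ consists of $D$ real parameters. The functions $A,B_1,\dots,B_n$ are twice continuously differentiable and may depend on the patterns in any way. Up to a term that does not involve $\theta$, this covers every smooth network trained with the square loss, the entropic loss or another matching loss, together with any smooth regularizer. It also covers *every* smooth loss $f_t(\theta,\cdot)$ for binary labels. For this we read $y_t$ as the frequency of label 1 at $x_t$, so that $x_t$ contributes $y_tf_t(\theta,1)+(1-y_t)f_t(\theta,0)$.

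Training must return a local minimum with positive definite Hessian, but may find it by any means. The answer is then computed from this minimum, again by any means. Under these assumptions, and with $D\ge d$, we obtain the following lower bounds on the number of local minima. Each holds for suitable patterns and worst-case desired outputs. Here $c>0$ is an absolute constant, and $r=\lfloor(d-1)/2\rfloor$ with $d\ge3$.

| What training achieves | Number of local minima |
|---|---|
| Weights whose square error is within $10^{-3}n^{-3}$ of the best | $(cn/(D^2\ln n))^d$ |
| The same within $10^{-3}n^{-3}/\chi$, with a $\chi$-stable Hessian (Definition 2.2) | $(cn/(D\ln n))^d$ |
| Mean square prediction error $\epsilon\in[r/4n,1/16]$ for every neuron, under unit Gaussian noise | $(cr/(D\epsilon\sqrt n))^r$ |
| Predictions that fit real outputs nearly as well as the best neuron | $(cn/(D^4\ln n))^{r/2}$ |
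| At most $r/3$ misclassified patterns under label noise bounded by $\eta$ | $(c\eta^2\sqrt n/(D^2\ln n))^{r/2}$ |

The second bound is matched by an objective with at most $(8n/D)^d$ local minima. So for stable objectives the count $(n/d)^d$ of [AHW96] is essentially the case $D=d$ of a general law $(n/D)^d$, and the minima disappear only when there is nearly one parameter per pattern.

The third bound shows what convexity costs. Least squares has prediction error $O(d\ln n/n)$. An objective with $O(d)$ parameters and at most $2^d$ local minima cannot guarantee an error below order $1/\sqrt n$.

Earlier constructions of local minima fix the model. Examples are the ReLU neuron [SS16] and networks with smooth activations [DLS19]. The Kac–Rice method counts the expected minima of a given random objective [MBB19, MS26]. Results that range over many objectives mostly concern convex ones. They show that convex losses fail under label noise [LS10, DGT19], or need many parameters to be consistent [RA16, FFW21]. Zhang, Wainwright and Jordan [ZWJ17] allow nonconvex separable penalties in sparse least squares and exhibit a local minimum with the slow rate $1/\sqrt n$. We know of no earlier exponential lower bound that holds for all objectives of the form (1) that solve a given task.

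Two known constructions explain our assumptions. Added units can eliminate local minima by letting parameters escape to infinity [KK19], so we require that a minimum is attained. Difficulty can also reside in degenerate saddles instead of minima [FWBH26], so we treat degenerate objectives separately. Our theorems count minima. They do not bound their depth or their basins, and they do not cover nonsmooth objectives.

Section 2 gives the definitions. Section 3 proves the general counting theorem, and Sections 4 and 5 derive the bounds in the table. Section 6 shows that nondegeneracy is generic, and what remains true without it.

The idea of the proofs is as follows. Whether $\theta$ is a nondegenerate minimum depends on only $O(D^2)$ linear functionals of $y$. We plant $r$ spikes in noisy outputs and let training locate them. Then we add about $k$ decoys for each spike, together with a correction that restores those functionals. The minimum survives, and the correction is hidden by the noise. In the new outputs the spikes look like decoys, so each of roughly $k^r$ possible choices of spikes accounts for a minimum of its own. The obstacle is that the functionals depend on the minimum and hence on the noise. We overcome it by showing that the change of outputs preserves volume.

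That a minimizer persists along an affine subspace of data is the basis of the convex lower bounds in [RA16, FFW21]. Hiding spikes from linear measurements by Gaussian noise is standard in sparse recovery [PW11]. Our contribution is to turn these observations into a count of minima.

## 2 PRELIMINARIES

An *objective with $D$ parameters* is a family (1) on an open set $\Theta\subseteq\mathbf R^D$, with $A$ and $B=(B_1,\dots,B_n)$ of class $C^2$. Write $H_y(\theta)=\nabla^2F_y(\theta)$. The set of *nondegenerate minima* is

$$\mathcal M(y)=\{\theta:\nabla F_y(\theta)=0,\ H_y(\theta)\succ0\}.$$

**Definition 2.1** Let $\mathcal Y\subseteq\mathbf R^n$ be a Borel set with nonempty interior. A *scheme on $\mathcal Y$* is an objective together with a Borel map $\hat\theta:\mathcal Y\to\Theta$ such that $\hat\theta(y)\in\mathcal M(y)$ for almost every $y$. Its *number of minima* $N$ is the essential supremum of $|\mathcal M(y)|$ over $y\in\mathcal Y$. A *read-out* is a Borel function on $\Theta$.

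A read-out sees $y$ only through $\hat\theta(y)$. Always $N\ge1$, and in proving lower bounds we may assume $N<\infty$.

Our hypotheses concern almost all real vectors $y$. Nondegenerate minima survive small perturbations, so the vector $y$ with many minima can be taken rational. When $y$ consists of frequencies, it then describes an ordinary sample with repeated patterns.

**Definition 2.2** A scheme is *$\chi$-stable* if, for almost every $y\in\mathcal Y$ and all $t$,

$$-\chi H_y(\theta)\preceq\nabla^2B_t(\theta)\preceq\chi H_y(\theta)\qquad\text{at }\theta=\hat\theta(y).$$

Thus changing one desired output by $\xi$ changes the Hessian at the returned point by at most the fraction $\chi|\xi|$.

We use two operations on schemes. An invertible substitution $y=y_0+Mz$ gives a scheme in $z$ with the same $D$ and $N$, in which $B$ is replaced by $M^TB$. We may also freeze some coordinates of $y$. By Fubini's theorem, almost every choice of their values gives a scheme in the remaining coordinates with at most $N$ minima.

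Throughout, $g$ is a standard Gaussian vector, $\|\cdot\|$ is the Euclidean norm, and $c$ denotes positive absolute constants.

## 3 MINIMA FOR SCHEMES THAT LOCATE SPIKES

Let $n=rm$ with $m\ge2$, and arrange the coordinates of $\mathbf R^n$ in $r$ rows of length $m$. Choose $J=(J_1,\dots,J_r)$ uniformly from $\{1,\dots,m\}^r$, independently of $g$. The *spike vector* $\mu_J$ has a one at position $J_a$ of each row $a$, and zeros elsewhere.

**Theorem 3.1** *Let $s>0$, $\rho\in(0,\infty]$, $\alpha\in(0,1]$ and $K=2D^2$. Let*

$$\omega=1+\frac{2\sqrt n}{\rho}+\frac{2r\ln m}{\rho^2},\qquad 0<k\le\min\Bigl\{\frac m2,\ \frac{s^2n}{\omega K}\Bigr\}.$$

*Consider a scheme with $D$ parameters on a set containing the box $[-2k/m-2s\rho,\ 1+2s\rho]^n$, read as $\mathbf R^n$ if $\rho=\infty$. Suppose that read-outs $\hat J_1,\dots,\hat J_r$ satisfy*

$$\sum_{a=1}^r\Pr\Bigl[\|g\|_\infty\le\rho\ \text{ and }\ \hat J_a\bigl(\hat\theta(\mu_J+sg)\bigr)=J_a\Bigr]\ge\alpha r .$$

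*Then $N\ge(k^\alpha/14)^r$. If the scheme is $1/(2Dn)$-stable, the same holds with $K=D$.*

The parameter $\rho$ serves only to keep the outputs in a bounded range.

### 3.1 MOVING THE OUTPUTS WHILE A MINIMUM STAYS FIXED

**Lemma 3.2** *Let $v:\Theta\to\mathbf R^n$ be Borel with $v(\theta)\cdot\partial_iB(\theta)=0$ for all $i$ and $\theta$. For $0<\beta\le1$, let $\mathcal M_\beta(y)$ consist of those $\theta\in\mathcal M(y)$ with $H_{y+v(\theta)}(\theta)\succeq\beta H_y(\theta)$. Then every Borel function $f\ge0$ satisfies*

$$\beta^D\int\sum_{\theta\in\mathcal M_\beta(y)}f(y+v(\theta),\theta)\,dy\ \le\ \int\sum_{\theta\in\mathcal M(y)}f(y,\theta)\,dy .$$

**Proof.** Partition $\Theta$ into Borel sets $\Theta_I$, $I\subseteq\{1,\dots,n\}$, such that on $\Theta_I$ the gradients $\nabla B_t$, $t\in I$, form a basis of the span of all the $\nabla B_t$. We may assume that $f$ vanishes unless $\theta\in\Theta_I$, for one fixed $I$. Let $j=|I|$, let $G(\theta)$ be the $D\times j$ matrix of these gradients, and write $y=(y_I,z)$.

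Let $\Gamma$ be the set of $\theta\in\Theta_I$ that lie in some $\mathcal M(y)$. For $\theta\in\Gamma$ and each $z$, the equation $\nabla F_y(\theta)=0$ has exactly one solution $y_I$. Call the resulting vector $y(\theta,z)$. It is affine in $z$. Below, $H$ stands for $H_{y(\theta,z)}(\theta)$.

Fix $z$. By the implicit function theorem, the pairs $(y_I,\theta)$ with $\theta\in\mathcal M(y_I,z)\cap\Theta_I$ are covered by the graphs of countably many $C^1$ embeddings $y_I\mapsto\theta\in\mathcal M(y_I,z)$. At these pairs the derivative is $H^{-1}G$. Positive definiteness is an open condition, so every $\theta\in\Gamma$ occurs for some rational $z$. Hence $\Gamma$ is the intersection of $\Theta_I$ with a countable union of $j$-dimensional $C^1$ manifolds. In particular, the Hausdorff measure $\mathcal H^j$ is $\sigma$-finite on $\Gamma$.

Two such manifolds have the same tangent space at $\mathcal H^j$-almost every common point. So for almost every $\theta\in\Gamma$, the column space of $H^{-1}G$ is the same for all rational $z$ with $H\succ0$. By continuity it is the same for all $z$ with $H\succ0$. Let $T=T(\theta)$ have orthonormal columns spanning this space, and write $H^{-1}G=TC$. The Jacobian of the embedding is $|\det C|$, and $T^TG=(T^THT)C$. The area formula [Fed69, 3.2.5] for each $z$, followed by Tonelli's theorem, gives

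$$\int\sum_{\theta\in\mathcal M(y)}f(y,\theta)\,dy=\int_\Gamma\int_{\{z:\,H\succ0\}}f(y(\theta,z),\theta)\,\frac{\det(T^THT)}{|\det(T^TG)|}\,dz\,d\mathcal H^j(\theta).\tag{2}$$

For $j=0$ the determinants equal one and $\mathcal H^0$ is counting measure.

Apply (2) to both sides of the claim and fix $\theta$. Adding $v(\theta)$ to $y$ does not change the gradient at $\theta$. Therefore $y(\theta,z)+v(\theta)=y(\theta,z+v')$, where $v'$ is the part of $v(\theta)$ outside $I$. This translation preserves $dz$. Wherever $\theta\in\mathcal M_\beta(y(\theta,z))$, it keeps the Hessian positive definite and multiplies $\det(T^THT)$ by at least $\beta^j\ge\beta^D$. $\square$

The next lemma says that the returned minimum behaves as if it were picked from a list of only $N$ candidates.

**Lemma 3.3** *Consider a scheme on $\mathcal Y$. Let $P_\theta$ be a Borel family of orthogonal projections of $\mathbf R^n$ whose ranges contain the vectors $\partial_iB(\theta)$. Let $(\mu,\nu)$ be a pair of random vectors independent of $g$, and let $y=\mu+sg$. When $y\in\mathcal Y$, write $\hat\theta=\hat\theta(y)$ and*

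$$u=P_{\hat\theta}(\nu-\mu)/s,\qquad y'=\nu+s(g-u),\qquad\Lambda=g\cdot u-\|u\|^2/2 .$$

*Let $0<\beta\le 1$, and let $\mathcal E$ be an event on which, almost surely, $y,y'\in\mathcal Y$ and $H_{y'}(\hat\theta)\succeq\beta H_y(\hat\theta)$. If a Borel function $\Phi$ satisfies $\mathbb E[e^{\Phi(\mu,\nu,\theta)}\mid\nu]\le C$ for all values of $\nu$ and $\theta$, then*

$$\mathbb E\bigl[e^{\Phi(\mu,\nu,\hat\theta)+\Lambda}\,\mathbf 1_{\mathcal E}\bigr]\le\beta^{-D}CN .$$

**Proof.** Fix $\mu$ and $\nu$, and put $v(\theta)=(I-P_\theta)(\nu-\mu)$, so that $y'=y+v(\hat\theta)$. Let $\gamma_\mu$ be the density of $\mu+sg$. Then $e^\Lambda=\gamma_\nu(y')/\gamma_\mu(y)$. So the expectation over $g$ is at most

$$\int\sum_{\theta\in\mathcal M_\beta(y)}e^{\Phi(\mu,\nu,\theta)}\,(\gamma_\nu\mathbf 1_{\mathcal Y})(y+v(\theta))\,dy\ \le\ \beta^{-D}\int_{\mathcal Y}\gamma_\nu(y)\sum_{\theta\in\mathcal M(y)}e^{\Phi(\mu,\nu,\theta)}\,dy,$$

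where the inequality is Lemma 3.2. On the right, $\mu$ appears only inside $\Phi$. Averaging over $\mu$ given $\nu$ bounds each summand by $C$, and for almost every $y$ there are at most $N$ summands. $\square$

The *full projection* at $\theta$ is the projection onto the span of all $\partial_iB(\theta)$ and $\partial_i\partial_jB(\theta)$. It is Borel in $\theta$ and has rank at most $D(D+3)/2\le2D^2$. With this choice $H_{y'}(\hat\theta)=H_y(\hat\theta)$, so we may take $\beta=1$.

### 3.2 ADDING DECOYS

**Proof of Theorem 3.1.** Since $N\ge1$, we may assume $k\ge1$. Put $\mu=\mu_J$, $p=k/m\le1/2$ and $b=pK/s^2$. The assumption on $k$ gives $b\omega\le r$.

Define $Z\in\{0,1\}^n$ by placing ones at the spikes and independent Bernoulli($p$) variables elsewhere. Let $\nu_t=(Z_t-p)/(1-p)$, which lies in $[-2p,1]$. Given $J$, the coordinates of $\nu-\mu$ are independent, with mean zero, variance at most $2p$ and absolute value at most one.

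In the general case let $P_\theta$ be the full projection. In the stable case project onto the span of the first derivatives only. Then $\|y'-y\|_1\le\sqrt n\,\|\nu-\mu\|\le n$, so stability gives $H_{y'}(\hat\theta)\succeq(1-\frac1{2D})H_y(\hat\theta)$. In both cases the rank is at most $K$, and we may take $\beta^{-D}\le2$.

Let $k_a$ be the number of ones in row $a$ of $Z$, and set

$$\Phi(\mu,\nu,\theta)=\sum_{a=1}^r\mathbf 1[\hat J_a(\theta)=J_a]\,\ln k_a .$$

Given $Z$, the $J_a$ are independent and uniform on the ones of their rows. Hence for fixed $\theta$ each row contributes a factor of at most 2 to $\mathbb E[e^\Phi\mid\nu]$, and we may take $C=2^r$.

Let $\mathcal G=\{\|g\|_\infty\le\rho\}$ and $\mathcal E=\mathcal G\cap\{\|u\|\le\rho\}$. The vector $y$ lies in the box on $\mathcal G$, and $y'$ lies in it on $\mathcal E$. From now on $\Phi$ is evaluated at $\hat\theta$. Lemma 3.3 gives

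$$\mathbb E\exp\bigl((\Phi+\Lambda)\mathbf 1_{\mathcal E}\bigr)\le2^{r+1}N+1\le5^rN,$$

and so, by Jensen's inequality,

$$\mathbb E[(\Phi+\Lambda)\mathbf 1_{\mathcal E}]\le\ln N+r\ln5.\tag{3}$$

We now bound the left side from below. The point $\hat\theta$ is a function of $(J,g)$. Therefore, on $\mathcal G$,

$$\mathbb E[u\mid J,g]=0,\qquad\mathbb E[\|u\|^2\mid J,g]\le2pK/s^2=2b .$$

On $\mathcal G\setminus\mathcal E$ we have $|g\cdot u|\le\|g\|\,\|u\|^2/\rho$. Since $\mathbb E\|g\|\le\sqrt n$, it follows that

$$\mathbb E[\Lambda\mathbf 1_{\mathcal E}]\ge-2b\sqrt n/\rho-b .$$

Each $k_a-1$ is binomial with parameters $m-1$ and $p$, and is independent of $(J,g)$. So $\mathbb E[1/k_a]=(1-(1-p)^m)/(mp)\le1/k$, which implies $\mathbb E\ln k_a\ge\ln k$. Thus $\mathbb E[\Phi\mathbf 1_{\mathcal G}]\ge\alpha r\ln k$. Since $\Phi\le r\ln m$ and $\Pr[\mathcal G\setminus\mathcal E]\le2b/\rho^2$,

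$$\mathbb E[\Phi\mathbf 1_{\mathcal E}]\ge\alpha r\ln k-2br\ln m/\rho^2 .$$

The left side of (3) is therefore at least $\alpha r\ln k-b\omega\ge\alpha r\ln k-r$. The theorem follows because $5e<14$. $\square$

## 4 MINIMA FOR SCHEMES THAT RETURN THE BEST NEURON

Following [AHW96], we place patterns of rapidly growing length on the coordinate axes. Let $n=md$ with $m\ge2$, let $\chi\ge1$, and set

$$\tau=\frac1{100\chi n^3},\qquad\Delta=\frac\tau{10},\qquad\zeta=\frac\Delta{8n},\qquad L=\zeta^{-2}.$$

Row $a$ consists of the patterns $L^j\mathbf e_a$, $1\le j\le m$, where $\mathbf e_a$ is the $a$-th unit vector of $\mathbf R^d$. Call a scheme on $[0,1]^n$ *accurate* if some read-out $w:\Theta\to\mathbf R^d$ satisfies

$$E_y\bigl(w(\hat\theta(y))\bigr)\le\inf E_y+\Delta\qquad\text{for almost every }y .$$

**Theorem 4.1** *Let $D\ge d$.*

*(a) Every accurate scheme with $D$ parameters has $N\ge\bigl(cn/(D^2\ln n)\bigr)^d$.*

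*(b) Every accurate $\chi$-stable scheme with $D$ parameters has $N\ge\bigl(cn/(D\ln n)\bigr)^d$.*

*(c) If $D\le n$, there is an accurate $0$-stable scheme with $D$ parameters that returns a global minimum and never has more than $(8n/D)^d$ local minima. Its parameter set is a disjoint union of balls.*

The error $E_y$ is a sum of $d$ row errors, each depending on one weight. For a single weight $w$, let its *index* be the least $j\in\{1,\dots,m\}$ with $L^j|w|\ge\zeta$, or $m$ if there is none. If $w$ has index $j$, then $\phi(L^iw)$ is within $\zeta$ of $1/2$ for $i<j$. For $i>j$ we have $L^i|w|\ge1/\zeta$, so the output is within $\zeta$ of 1 or 0, according to the sign of $w$. We call $1/2$, 1 and 0 the *limiting values* of these outputs. Changing one output by $\zeta$ within $[0,1]$ changes the error by at most $2\zeta$.

In each row we substitute $y_j=3/4+\xi_j$, where

$$\xi_1=\tau z_1,\qquad\xi_{j+1}=-\xi_j-2\tau(z_{j+1}-z_j).\tag{4}$$

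The matrix of this substitution is triangular and invertible, and its entries have absolute value at most $4\tau$.

**Lemma 4.2** *Suppose that $\|z-\mu_J\|_\infty\le1/4$ and $E_y(w)\le\inf E_y+\Delta$. Then $w_a$ has index $J_a$ for every $a$.*

**Proof.** Fix a row $a$ and write $i=J_a$. Its error at $w_a$ is within $\Delta$ of its infimum. Put

$$Q_j=\sum_{l<j}(y_l-\tfrac12)^2+\sum_{l>j}(y_l-1)^2=\frac{m-1}{16}+\frac12\sum_{l<j}\xi_l-\frac12\sum_{l>j}\xi_l+\sum_{l\ne j}\xi_l^2 .$$

By (4), the linear part changes by $-\tau(z_{j+1}-z_j)$ from $j$ to $j+1$. Also $|\xi_l|\le5n\tau\le1/20$ and $\xi_l^2\le\tau/4$. Hence for $j\ne i$,

$$Q_j-Q_i=\tau(z_i-z_j)+\xi_i^2-\xi_j^2\ge\tau/4 .$$

A weight $w\ge0$ of index $j$ has row error within $2m\zeta\le\Delta/4$ of $Q_j+(y_j-\phi(L^jw))^2$. The weight that solves $\phi(L^iw)=y_i$ has index $i$. So the infimum is at most $Q_i+\Delta/4$, and the row error at $w_a$ is at most $Q_i+5\Delta/4$.

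Any $w\ge0$ of index $j$ with so small a row error satisfies

$$Q_j+(y_j-\phi(L^jw))^2\le Q_i+3\Delta/2<Q_i+\tau/4 .$$

This forces $j=i$. It also excludes $w=0$, because $y_i\ge0.7$. Negative weights have larger error than $w=0$ and are excluded as well. $\square$

**Proof of Theorem 4.1(a) and (b).** We may assume $D\le n$, since otherwise the bounds are below one. Apply Theorem 3.1 to the scheme in $z$, with

$$r=d,\qquad s^2=\frac1{96\ln n},\qquad\rho=2n,\qquad k=\frac{s^2n}{2K}.$$

Here $\omega\le2$ and $k\le m/2$. The box lies in $\{\|z\|_\infty\le n\}$. There $\|\xi\|_\infty\le4n^2\tau<1/4$, so that $y\in[0,1]^n$.

The event $\|sg\|_\infty\le1/4$ implies $\|g\|_\infty\le\rho$. Its probability is at least $1-2ne^{-1/(32s^2)}\ge1-1/n$. Let $\hat J_a(\theta)$ be the index of $w_a(\theta)$. Lemma 4.2 shows that we may take $\alpha=1-1/n$. Since $k\le n$, we have $k^\alpha\ge k/2$, and so

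$$N\ge\Bigl(\frac k{28}\Bigr)^d=\Bigl(\frac n{5376\,K\ln n}\Bigr)^d .$$

Taking $K=2D^2$ gives (a). If the scheme in $y$ is $\chi$-stable, then the scheme in $z$ is $4n\tau\chi$-stable. Since $4n\tau\chi=1/(25n^2)\le1/(2Dn)$, we may take $K=D$, which gives (b). $\square$

**Proof of Theorem 4.1(c).** Let $\ell=\lfloor D/d\rfloor$, and cut each row into $\lceil m/\ell\rceil$ blocks of at most $\ell$ consecutive positions. A *class* of weight vectors prescribes, for each row, the sign of the weight (with zero counted as positive) and the block containing its index. There are $(2\lceil m/\ell\rceil)^d\le(8n/D)^d$ classes. We build one convex objective for each class.

Fix a class. Let $\pi y\in\mathbf R^D$ list the coordinates of $y$ in its blocks, padded with zeros. In each output vector of the class, replace the entries outside the blocks by their limiting values. The resulting vectors share one part $h^\circ$ outside the blocks. Choose among them a finite $\zeta$-net $h_1,\dots,h_M$ in the maximum norm, coming from weight vectors $w^1,\dots,w^M$. For $\lambda>0$ and $x\in\mathbf R^D$ put

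$$\Psi(x)=\lambda\ln\sum_i\exp\bigl((2x\cdot\pi h_i-\|h_i\|^2)/\lambda\bigr)+\lambda\|x\|^2 .$$

This function is smooth and strongly convex, so its convex conjugate $\Psi^*$ is smooth with positive definite Hessian. The objective

$$F_y(\theta)=\Psi^*(\theta)-\theta\cdot\pi y-2y\cdot h^\circ$$

has the single minimum $\theta=\nabla\Psi(\pi y)$. This point determines $\pi y$, and hence determines which $h_i$ is closest to $y$. The read-out returns the corresponding $w^i$.

The minimum value is $-\Psi(\pi y)-2y\cdot h^\circ$. For small $\lambda$ and all $y\in[0,1]^n$, it lies below $\min_i\|y-h_i\|^2-\|y\|^2$ by an amount between 0 and $\Delta/4$.

Restrict each of these objectives to an open ball containing $\nabla\Psi([0,1]^D)$, and translate the balls to make them disjoint. The combined objective has one local minimum per ball. It is $0$-stable because $B$ is affine on each ball. At a global minimum the selected vector $h_i$ satisfies $\|y-h_i\|^2\le\inf E_y+4n\zeta+\Delta/4$. Therefore $E_y(w^i)\le\inf E_y+6n\zeta+\Delta/4=\inf E_y+\Delta$. $\square$

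**Remark.** We do not know whether $D^2$ can be replaced by $D$ without a stability assumption.

## 5 MINIMA FOR SCHEMES THAT ONLY PREDICT WELL

The read-out is now an arbitrary vector $h(\theta)\in\mathbf R^n$ of predictions. It need not come from a neuron. Throughout this section $1\le r\le d\le D$.

Call a list of patterns *$r$-neighborly* if, for any $r$ of them, some $w$ makes $x_t\cdot w$ positive on these and negative on all the others. Scaling $w$ shows that every spike vector is then a limit of output vectors of the neuron.

For $d\ge3$ the patterns $x_t=(1,t,\dots,t^{d-1})$, $t=1,2,\dots$, are $r$-neighborly with $r=\lfloor(d-1)/2\rfloor$. For a set $W$ of $r$ indices, take $w$ to be the coefficient vector of the polynomial $\frac12-\prod_{j\in W}(t-j)^2$.

To locate spikes from a vector $h$, we guess the position of the largest entry in each row. A wrong guess means that $h_j\ge h_{J_a}$ for some other position $j$ of row $a$. In that case

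$$h_j^2+(1-h_{J_a})^2\ge1/2.\tag{5}$$

### 5.1 THE PRICE OF A FAST RATE

**Theorem 5.1** *Let $d\ge3$, $r=\lfloor(d-1)/2\rfloor$, $0<s\le1$ and $r/(4n)\le\epsilon\le1/16$. There are $n$ patterns in $\mathbf R^d$ with the following property. Suppose that a scheme on $\mathbf R^n$ with $D$ parameters has a read-out $h$ with*

$$\frac1n\,\mathbb E\bigl\|h(\hat\theta(\mu+sg))-\mu\bigr\|^2\le\epsilon$$

*for every output vector $\mu=(\phi(x_t\cdot w))_{t\le n}$ of the neuron. Then*

$$N\ge\Bigl(\frac{sr}{224\,D\,\epsilon\sqrt n}\Bigr)^r .$$

**Proof.** Let $\ell=\lceil4\epsilon n/r\rceil$ and $m=\lfloor n/(r\ell)\rfloor$. Then $\ell\le8\epsilon n/r$ and $m\ge\max\{2,1/(16\epsilon)\}$. Take $rm$ patterns that are $r$-neighborly, repeat each $\ell$ times, and fill up with zero patterns.

Clipping $h$ to $[0,1]^n$ does not increase the prediction error, and it makes this error continuous in $\mu$. The hypothesis therefore extends to limits of output vectors. In particular it holds for the repeated spike vectors, with the value $1/2$ at the zero patterns.

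Average $h$ over the copies of each pattern and guess as above. By (5), a wrong row contributes at least $\ell/2$ to $\|h-\mu\|^2$. So the expected number of wrong rows is at most $2\epsilon n/\ell\le r/2$.

Split $y$ into its $rm$ averages over copies and the orthogonal remainder. The averages are distributed as $\mu_J+(s/\sqrt\ell)g$. The remainder is independent of $J$ and the averages. The remainders for which the conditional expected number of wrong rows is at most $r/2$ form a set of positive measure. We can therefore freeze one of them and obtain a scheme on $\mathbf R^{rm}$ with at most $N$ minima.

Theorem 3.1 applies to this scheme with $\rho=\infty$, $\alpha=1/2$ and

$$k=\frac{s^2rm}{2\ell D^2},\qquad\text{for which}\qquad\frac{s^2r^2}{256\,\epsilon^2nD^2}\le k\le\frac m2 .$$

It gives $N\ge(\sqrt k/14)^r$, which proves the claim. $\square$

**Remark.** Least squares attains $\epsilon=O(d\ln n/n)$ on every list of patterns, by the usual covering argument [Gee00]. For $s=1$ and large $n$, any scheme with this guarantee has at least $(c\sqrt n/(D\ln n))^r$ local minima on the patterns above.

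### 5.2 FITTING AS WELL AS THE BEST NEURON

**Theorem 5.2** *Take any $n=rm$ patterns that are $r$-neighborly, with $m\ge2$, and let $\epsilon=r/(32n)$. Suppose that a scheme on $\mathbf R^n$ with $D$ parameters has a read-out $h$ with*

$$\|h(\hat\theta(y))-y\|^2\le(1+\epsilon)\inf E_y+\epsilon n\qquad\text{for almost every }y.\tag{6}$$

*Then $N\ge\bigl(cn/(D^4\ln n)\bigr)^{r/2}$.*

A scheme might try to satisfy (6) by fitting the noise and ignoring the spikes. The next lemma shows that fitting much noise also requires many minima or many parameters. Its form follows the information-theoretic bounds on overfitting in [RZ16, SZ20].

**Lemma 5.3** *Consider a scheme on $\mathbf R^n$ with a read-out $h$, and put $S=\ln N+D^2$. Fix $\mu$ and $s>0$. Let $q=h(\hat\theta(\mu+sg))-\mu$, and suppose that $R=\mathbb E\|q\|^2$ is finite. Then $\mathbb E[g\cdot q]\le\sqrt{8SR}$.*

**Proof.** Let $g_1,g_2,g_3$ be independent standard Gaussian vectors. Write $g=(g_1+g_2)/\sqrt2$ and $s'=s/\sqrt2$. We apply Lemma 3.3 with the full projection, the noise $s'g_2$, and the pair

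$$\mu'=\mu+s'g_1,\qquad\nu=\mu+s'(g_1+g_3).$$

For $t>0$ let

$$\Phi=t\,(g_1-g_3)\cdot(h(\theta)-\mu)-t^2\|h(\theta)-\mu\|^2 .$$

The vector $g_1-g_3$ has covariance $2I$ and is independent of $\nu$, so $\mathbb E[e^\Phi\mid\nu]=1$. Lemma 3.3 and Jensen's inequality give $\mathbb E[\Phi+\Lambda]\le\ln N$ at $\theta=\hat\theta$.

Since $g_3$ is independent of $(g_1,g_2)$, we have $\mathbb E[g_3\cdot q]=0$ and $\mathbb E\Lambda=-\frac12\mathbb E\operatorname{rank}P_{\hat\theta}\ge-D^2$. Hence $t\,\mathbb E[g_1\cdot q]\le S+t^2R$ for all $t>0$, and so $\mathbb E[g_1\cdot q]\le2\sqrt{SR}$. By the symmetry between $g_1$ and $g_2$, we have $\mathbb E[g\cdot q]=\sqrt2\,\mathbb E[g_1\cdot q]$. $\square$

**Proof of Theorem 5.2.** We may assume $N\le n^r$. Then $S\le r\ln n+D^2\le3D^2\ln n$. Let $s^2=r/(256S)\le1$, fix $J$, and put $y=\mu_J+sg$. Neighborliness gives $\inf E_y\le s^2\|g\|^2$. By (6), $R$ is finite and

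$$R\le2s\,\mathbb E[g\cdot q]+2\epsilon n\le2s\sqrt{8SR}+2\epsilon n\le R/2+16s^2S+2\epsilon n .$$

Thus $R\le32s^2S+4\epsilon n=r/4$. By (5), the expected number of wrong rows is at most $r/2$. Theorem 3.1 applies with $\rho=\infty$, $\alpha=1/2$ and $k=s^2n/(2D^2)\le m/2$. The result follows from $k\ge n/(1536D^4\ln n)$. $\square$

### 5.3 TOLERATING LABEL NOISE

Here $y_t$ is the frequency of label 1 at $x_t$. The theorem therefore applies to every smooth loss for binary labels and every smooth architecture, provided that training returns a nondegenerate minimum.

**Theorem 5.4** *Take any $n=rm$ patterns that are $r$-neighborly, with $m\ge2$, and let $0<\eta<1/2$. Consider a scheme on $[0,1]^n$ with $D$ parameters and a read-out $h:\Theta\to\{0,1\}^n$. Suppose that for every labeling $\mu=(\mathbf 1[x_t\cdot w>0])_{t\le n}$ and almost every $y\in[0,1]^n$ with $\|y-\mu\|_\infty\le\eta$, the vector $h(\hat\theta(y))$ differs from $\mu$ in at most $r/3$ places. Then*

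$$N\ge\Bigl(\frac{c\,\eta^2\sqrt n}{D^2\ln n}\Bigr)^{r/2}.$$

**Proof.** We may assume $r\le\sqrt n$, since otherwise the bound is below one. Substitute $y_t=\eta/2+(1-\eta)z_t$, and set

$$\rho=\sqrt{2\ln(8n)},\qquad s=\frac\eta{8\rho},\qquad k=\frac{s^2\sqrt n}{6D^2}.$$

Then $\omega\le1+\sqrt n+r\le3\sqrt n$ and $k/m\le\eta/8$, so $k$ is admissible in Theorem 3.1. The box lies in $[-\eta/2,1+\eta/2]^n$, which the substitution maps into $[0,1]^n$.

The event $\|g\|_\infty\le\rho$ has probability at least $3/4$. On this event, $z=\mu_J+sg$ gives $\|y-\mu_J\|_\infty\le\eta$. So almost surely on this event at least $2r/3$ rows are labeled without error, and their spikes are guessed correctly. Theorem 3.1 with $\alpha=1/2$ finishes the proof. $\square$

**Remark.** The hypothesis can be met. A neuron trained with the absolute loss on the binary labels and a sufficiently small weight decay makes no such errors at its global minimum. By Lemma 6.1 below, this minimum is nondegenerate for almost every $y$ if the center of the weight decay is generic.

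## 6 THE DEGENERATE CASE

We first note that nondegeneracy holds generically.

**Lemma 6.1** *(i) If $B$ is an immersion, then for almost every $y$ all critical points of $F_y$ have invertible Hessian. (ii) For any objective and any $\lambda>0$, the same conclusion holds for $F_y(\theta)+\lambda\|\theta-\theta_0\|^2$, for almost every $\theta_0$.*

**Proof.** In (i), the pairs $(y,\theta)$ with $\nabla F_y(\theta)=0$ form an $n$-dimensional $C^1$ manifold. The Hessian is singular exactly at the critical points of the projection of this manifold to $y$. Sard's theorem holds for $C^1$ maps between manifolds of equal dimension, and gives the claim. For (ii), fix $y$ and apply Sard's theorem to $\theta\mapsto\theta+\nabla F_y(\theta)/(2\lambda)$. Then use Fubini's theorem. $\square$

Call an objective *tame* if $\Theta$, $A$ and $B$ are definable in an o-minimal expansion of the real field. By [Wil96], this includes objectives on $\mathbf R^D$ built from arithmetic operations, $\exp$ and $\ln$. A *second-order stationary point* has zero gradient and positive semidefinite Hessian. It may be a local minimum or a degenerate saddle.

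The next theorem drops nondegeneracy. It also shows that our counts do not come from symmetric copies of one solution.

**Theorem 6.2** *Consider a tame objective that attains its minimum for almost every $y\in\mathcal Y$. Suppose that the condition on the read-out in Theorem 4.1(a), 5.1, 5.2 or 5.4 holds for every Borel choice $\hat\theta$ of global minimizers, degenerate or not. Then, for a set of $y\in\mathcal Y$ of positive measure, $F_y$ has at least the stated number of second-order stationary points with pairwise distinct values.*

**Proof.** We use two standard facts [Dri98]. Every definable family of nonempty sets has a definable choice function. Every definable set is a finite disjoint union of $C^2$ cells, each diffeomorphic to an open subset of some $\mathbf R^j$.

In each fiber of $B$ on which $A$ attains its minimum, choose one minimizer definably. Let $\Theta_0$ be the set of chosen points. Then $B$ is injective on $\Theta_0$. Whenever $F_y$ has a global minimizer, it has one in $\Theta_0$, and we choose such a point $\hat\theta(y)$ definably.

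On a cell in $\Theta_0$, the set where the restriction of $B$ is not an immersion has empty interior, by injectivity and the constant rank theorem. It therefore has smaller dimension. By induction on the dimension, we can partition $\Theta_0$ into finitely many cells on each of which $B$ is an immersion.

Let $\mathcal M^*(y)$ consist of the second-order stationary points of $F_y$ that lie in $\Theta_0$ and are nondegenerate minima of the restriction of $F_y$ to their cell. Lemma 6.1(i), applied to each cell, gives $\hat\theta(y)\in\mathcal M^*(y)$ for almost every $y$.

Suppose that $v(\theta)$ is orthogonal to all first and second derivatives of $B$ at $\theta$. Adding $v(\theta)$ to $y$ preserves the gradient and Hessian at $\theta$, both of $F_y$ and of its restriction to the cell. Apply Lemma 3.2 on each cell, after multiplying $f$ by the indicator of second-order stationarity. This gives its inequality for $\mathcal M^*$ with $\beta=1$.

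The proofs of the four theorems use no other property of $\mathcal M$. So they bound the essential supremum of $|\mathcal M^*(y)|$.

Finally, the nondegenerate minima on the cells are covered by countably many $C^1$ branches $\theta_i(y)$. The function $F_y(\theta_i(y))$ has gradient $-B(\theta_i(y))$ in $y$. Since $B$ is injective on $\Theta_0$, the set of $y$ at which two branches are different points with equal values lies in a $C^1$ hypersurface. The union of these sets has measure zero. $\square$

**Corollary 6.3** *Take patterns as in Theorem 5.2. Let $h:\mathbf R^D\to\mathbf R^n$, $D\ge d$, be the output map of a network. Suppose that $h$ is $C^2$ and definable, and that its range contains every output vector of a single neuron. For all sufficiently small $\lambda>0$ and almost every $\theta_0$ in the unit ball, there is a $y\in\mathbf R^n$ for which*

$$\|h(\theta)-y\|^2+\lambda\|\theta-\theta_0\|^2$$

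*has at least $(cn/(D^4\ln n))^{r/2}$ nondegenerate local minima with pairwise distinct values.*

**Proof.** Global minimizers exist because of the penalty. The output vectors of the neuron form a bounded set, so for any $\delta>0$ finitely many parameter vectors realize a $\delta$-net of them. We have $(\sqrt E+\delta)^2\le(1+\epsilon)E+(1+1/\epsilon)\delta^2$ for all $E\ge0$. Taking first $\delta$ and then $\lambda$ small therefore makes every global minimizer satisfy (6), for all $y$. Now apply Theorem 6.2. By Lemma 6.1(ii), for almost every $y$ the second-order stationary points are nondegenerate local minima. $\square$
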